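# Short proofs for the complexity of robust two-dose scheduling and directed robust *b*-matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segschneider and Koster proved three results on the Directed Robust Perfect $b$-Matching Problem and the related Directed Robust Two-Dose Problem: strong NP-hardness at bounded directed bandwidth, NP-hardness for two scenarios, and pseudo-polynomial solvability of the scheduling problem with integer data when the number of scenarios and the maximum gap between doses are constant.

We give short, self-contained proofs of all three. Both hardness results follow from one formula for the optimal value of a family of independent five-vertex blocks. With linearly many scenarios, this gives strong NP-hardness for every fixed directed bandwidth of at least 3, in place of 8, even if all capacities and values are 0 or 1. The algorithm is a single forward pass that handles storage and vaccination speed directly.

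*Keywords:* Directed matching, Robust optimization, Computational complexity, Dynamic programming, Vaccination scheduling

## 1. Introduction

When a vaccine requires two doses, every first dose is a commitment to give a second one within a prescribed time. If deliveries can be late, the planner has to make these commitments before the supply is known. Segschneider and Koster [10] model this in two stages. The number of first doses per time step is fixed in advance, and the second doses are assigned once the delivery scenario is revealed. This is the Directed Robust Two-Dose Problem (DRTD). Its counterpart on digraphs is the Directed Robust Perfect $b$-Matching Problem (DRPbM).

The deterministic problem is solvable in polynomial time [9]. The main result of [10] is a complexity classification of the robust problems in three parts. The DRPbM is strongly NP-hard for linearly many scenarios and directed bandwidth at least 8 [10, Theorems 8 and 9]. It is NP-hard for two or more scenarios and directed bandwidth at least 3 [10, Theorem 10]. The DRTD has a pseudo-polynomial algorithm if the number of scenarios and the maximum gap between doses are constant [10, Theorem 12]. The same authors later studied the matching problem on special graph classes [11]. We had access only to the abstract of that paper, so our comparisons of proofs refer to [10].

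The same pattern of results is familiar from min–max optimization with uncertain costs, see the survey by Aissi et al. [1]. Dolgui and Kovalev [4] established it for selecting one representative from each of several sets. Deineko and Woeginger [3] related the case of two-element sets to Vertex Cover, and Kasperski et al. [7] studied approximability. Büsing et al. [2] considered flows that must agree on prescribed arcs in all demand scenarios. Our reduction also passes through the binary Farthest String problem, see Lanctot et al. [8]. By complementation, this is the radius problem for binary codes, which Frances and Litman [5] showed to be NP-complete, also using distance bounds of half the word length. We do not rely on any of these results.

We simplify the classification in two ways. First, one construction replaces all hardness constructions of [10]. There, strong hardness comes from a 3-SAT reduction with two vertices of large degree. Each of them is then replaced by a chain of gadgets, the replacement is verified by induction, and a vertex ordering is constructed to bound the bandwidth. We observe that no communication between gadgets is needed. The five-vertex gadget that [10, Theorem 10] uses for weak hardness already gives strong hardness, once a scenario may switch each copy separately. Laying the copies out along the time axis makes the bandwidth evident and treats both problems at once.

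Second, we shorten the algorithm. In [10], storage is first removed by a reduction to matchings and back, and a backward recursion is then justified by a predecessor lemma. We keep the idea of recording committed doses and one objective value per scenario. However, we run forward in time and include the stock in the state, so that both reductions disappear and one update rule suffices.

Section 2 defines the problems. Section 3 proves the two hardness results, and Section 4 gives the algorithm. The only external facts needed for the theorems are the NP-completeness of Independent Set and of Partition [6].

## 2. Problem description and formulation

We use the models of [10]. All data are integers, and the nonempty scenario set $\mathcal B$ is listed explicitly. For a vector $z$ and an index set $Y$, let $z(Y)=\sum_{y\in Y}z_y$. The outgoing and incoming arcs of a vertex $v$ are denoted by $\delta^+(v)$ and $\delta^-(v)$.

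### 2.1. The Directed Robust Two-Dose Problem

An instance has time steps $T=\{1,\dots,n\}$ and gap bounds $1\le\varepsilon_{\min}\le\varepsilon_{\max}$. The feasible appointments are the arcs
$$A=\{(i,j)\in T\times T:\ \varepsilon_{\min}\le j-i\le\varepsilon_{\max}\}.$$
We are also given values $c\in\mathbb Z^A$, storage capacities $u\in\mathbb Z_+^T$, vaccination speeds $\nu\in\mathbb Z_+^T$ and delivery scenarios $\mathcal B\subseteq\mathbb Z_+^T$.

A *schedule* $s\in\mathbb Z_+^A$ gives $s_{i,j}$ patients their first dose in step $i$ and their second dose in step $j$. The number of doses it uses in step $t$, and the stock after that step in scenario $b$, are
$$y_t=s(\delta^+(t))+s(\delta^-(t)),\qquad r_t=\sum_{i\le t}(b_i-y_i).$$
The schedule is *feasible for $b$* if, for every $t\in T$,
$$y_t\le\nu_t\qquad\text{and}\qquad 0\le r_t\le u_t. \tag{1}$$
A *solution* consists of a *pre-schedule* $x\in\mathbb Z_+^T$ and a feasible schedule $s^b$ for each $b\in\mathcal B$, such that $s^b(\delta^+(t))=x_t$ for all $t$ and $b$. The goal is to maximize $\min_{b\in\mathcal B}c^{\mathsf T}s^b$.

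### 2.2. The Directed Robust Perfect *b*-Matching Problem

An instance consists of a digraph $D=(V,A)$, values $c\in\mathbb Z^A$ and capacity scenarios $\mathcal B\subseteq\mathbb Z_+^V$. A *perfect $b$-matching* is a vector $m\in\mathbb Z_+^A$ with $m(\delta^+(v))+m(\delta^-(v))=b_v$ for all $v\in V$. A solution consists of a perfect $b$-matching $m^b$ for each $b\in\mathcal B$, such that $m^b(\delta^+(v))$ is independent of $b$ at every vertex $v$ that has an incoming arc. The goal is to maximize $\min_{b\in\mathcal B}c^{\mathsf T}m^b$.

The *directed bandwidth* of an acyclic digraph is the least $k$ for which its vertices can be numbered $1,\dots,|V|$ so that $1\le j-i\le k$ for every arc $(i,j)$.

**Remark 1.** If $u=0$ and $\nu$ is at least as large as every delivery, then (1) holds for all $t$ exactly if $y=b$. The feasible schedules are then the perfect $b$-matchings of $(T,A)$. If also $\varepsilon_{\min}=1$, step 1 is the only vertex without an incoming arc. Hence the two problems coincide, provided $b_1$ is the same in all scenarios. For $n>\varepsilon_{\max}$, this digraph has directed bandwidth exactly $\varepsilon_{\max}$, since the natural numbering attains this value and vertex 1 has $\varepsilon_{\max}$ out-neighbors.

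## 3. Complexity of the directed robust problems

Throughout this section, $k\ge3$ is fixed. We first show that both problems can express the search for a set that is far from all members of a given family. The symbol $\triangle$ denotes the symmetric difference.

**Lemma 1.** *Let $I$ be a nonempty finite set, $\alpha\in\mathbb Z_+^I$, and $\mathcal S$ a nonempty family of subsets of $I$. In polynomial time, one can construct a DRTD instance with $\varepsilon_{\min}=1$, $\varepsilon_{\max}=k$, $u=0$ and $|\mathcal B|=|\mathcal S|\le n$ whose optimal value is*
$$\max_{X\subseteq I}\ \min_{S\in\mathcal S}\ \alpha(X\triangle S). \tag{2}$$
*All deliveries are 0 or 1, and every appointment has value 0 or some $\alpha_i$. The same data form a DRPbM instance of directed bandwidth $k$ with the same optimal value.*

**Proof.** For each $i\in I$, create a *block* of five consecutive time steps $i_1,\dots,i_5$, followed by $k$ steps without deliveries. At the end, append $|\mathcal S|$ further steps without deliveries, so that $|\mathcal S|\le n$. Set $\nu_t=1$ for all $t$. Each $S\in\mathcal S$ defines a scenario with the following deliveries in block $i$.

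| | $i_1$ | $i_2$ | $i_3$ | $i_4$ | $i_5$ |
|---|---|---|---|---|---|
| $i\in S$ | 1 | 1 | 1 | 1 | 0 |
| $i\notin S$ | 1 | 1 | 1 | 0 | 1 |

The appointments $(i_3,i_4)$ and $(i_2,i_5)$ have value $\alpha_i$. All others have value 0.

Every dose must be used on arrival, and no appointment joins two blocks. A feasible schedule therefore splits the four doses of each block into two pairs. Let $i_*\in\{i_4,i_5\}$ be the step of the last dose in block $i$. The dose at $i_1$ is a first dose and the dose at $i_*$ is a second dose, so exactly one of $i_2$ and $i_3$ holds a first dose. Thus, the pre-schedule of a solution is determined by the set
$$X=\{i\in I:\ x_{i_2}=1\}.$$

Now take any $X\subseteq I$ with its pre-schedule, and any $S\in\mathcal S$.

- If $i\notin X$, the first doses are at $i_1$ and $i_3$. The only possible pairing is $(i_1,i_2),(i_3,i_*)$, and it is feasible. Its value is $\alpha_i$ if $i\in S$ and 0 otherwise.
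- If $i\in X$, the first doses are at $i_1$ and $i_2$. The pairing $(i_1,i_3),(i_2,i_*)$ is feasible because $k\ge3$. Its value is $\alpha_i$ if $i\notin S$ and 0 otherwise. The only other candidate, $(i_1,i_*),(i_2,i_3)$, has value 0.

Hence every $X$ can be completed in every scenario $S$, and the best completion has value $\alpha(X\triangle S)$. This proves (2). The statement on the DRPbM follows from Remark 1. □

These instances also satisfy the standing assumptions of [10]: each scenario is feasible, all scenarios deliver the same total, and the horizon ends with steps without deliveries. It remains to choose $\alpha$ and $\mathcal S$. Our first choice proves [10, Theorems 8 and 9], with 3 in place of 8.

**Theorem 2.** *For every fixed $k\ge3$, the DRPbM is strongly NP-hard on digraphs of directed bandwidth $k$ with $|\mathcal B|\le|V|$, even if all capacities and values are 0 or 1. The same holds for the DRTD with $\varepsilon_{\max}=k$, $u=0$ and $|\mathcal B|\le n$.*

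**Proof.** We reduce from Independent Set. Given a graph $G_0$ with $g\ge2$ vertices and an integer $1\le\ell\le g$, the question is whether $G_0$ has an independent set of size $\ell$. We apply the usual padding: add $g-\ell$ isolated vertices, and then $\ell$ vertices adjacent to all others. The resulting graph $G=(I,E)$ has $2g$ vertices. It has an independent set of size $g$ if and only if $G_0$ has one of size $\ell$.

Apply Lemma 1 with $\alpha_i=1$ for all $i$ and $\mathcal S=\{\emptyset,I\}\cup E$. For $X\subseteq I$ and $e\in E$, we have
$$|X\triangle\emptyset|=|X|,\qquad |X\triangle I|=2g-|X|,\qquad |X\triangle e|=|X|+2-2|X\cap e|.$$
The first two numbers are both at least $g$ exactly if $|X|=g$. In that case, the third is at least $g$ exactly if $|X\cap e|\le1$. So (2) is at least $g$ if and only if $G$ has an independent set of size $g$. All capacities and values are 0 or 1, so the hardness is strong. □

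Keeping only the sets $\emptyset$ and $I$ gives back the Partition reduction of [10, Theorem 10].

**Theorem 3.** *For all fixed $k\ge3$ and $K\ge2$, the DRPbM is NP-hard on digraphs of directed bandwidth $k$ with $|\mathcal B|=K$. The same holds for the DRTD with $\varepsilon_{\max}=k$ and $u=0$.*

**Proof.** Given positive integers $(\alpha_i)_{i\in I}$, Partition asks for a set $X\subseteq I$ with $\alpha(X)=\alpha(I)/2$. Apply Lemma 1 with $\mathcal S=\{\emptyset,I\}$. Then (2) equals $\max_X\min\{\alpha(X),\alpha(I\setminus X)\}$, which is at least $\alpha(I)/2$ exactly if such a set exists.

For $K>2$, first add $K-2$ elements $j$ of weight 0 to $I$, and include their singletons in $\mathcal S$. Since $\alpha(X\triangle\{j\})=\alpha(X)$, the value (2) does not change. □

**Remark 2.** The reduction in [10] has a further property that is not part of the theorem: its optimum is positive exactly for satisfiable 3-SAT formulas. For $k\ge4$, the blocks give this as well. Let $I$ be the set of variables, put $\alpha_i=1$, and extend each block by a sixth step $i_6$. As in [10], use one scenario per clause, where no clause contains a variable twice. The last dose of block $i$ arrives at $i_5$ if the clause contains $i$ unnegated, at $i_4$ if it contains $i$ negated, and at $i_6$ otherwise. The pairings in the proof of Lemma 1 remain feasible, and a block with $i_*=i_6$ contributes 0. If $X$ is read as the set of true variables, the best value in a scenario is the number of true literals in its clause.

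## 4. Pseudo-polynomial algorithm

We now consider arbitrary DRTD instances, including storage and speed limits. Let
$$k=\varepsilon_{\max},\qquad K=|\mathcal B|,\qquad N=\max_{b\in\mathcal B}b(T),\qquad C=\max_{a\in A}|c_a|,$$
and put $s_{i,j}=c_{i,j}=0$ for $(i,j)\notin A$.

### 4.1. Partial solutions and their states

*Row $t$* of a schedule is the vector $(s_{t,t+1},\dots,s_{t,t+k})$. Its sum is the number of first doses in step $t$. The quantities $y_t$ and $r_t$ depend only on rows $1,\dots,t$.

A *partial solution of length $t$* specifies rows $1,\dots,t$ of a schedule for every scenario. We require, for each step $i\le t$, that (1) holds in every scenario and that row $i$ has the same sum in all scenarios. The partial solutions of length $n$ are exactly the solutions.

The *state* of a partial solution lists, for each scenario, the vector $(r,F,q_1,\dots,q_k)$ given by
$$r=r_t,\qquad F=\sum_{i\le t}\sum_j c_{i,j}s_{i,j},\qquad q_d=\sum_{i\le t}s_{i,t+d}.$$
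These are the stock, the value collected so far, and the second doses already promised for each of the next $k$ steps. If $(a_1,\dots,a_k)$ is appended as row $t+1$ in scenario $b$, then $y_{t+1}=q_1+\sum_d a_d$, and the vector becomes
$$\Big(r+b_{t+1}-y_{t+1},\ \ F+\sum_d c_{t+1,t+1+d}\,a_d,\ \ q_2+a_1,\ \dots,\ q_k+a_{k-1},\ \ a_k\Big). \tag{3}$$

### 4.2. The algorithm

It suffices to keep one partial solution per state.

> **Algorithm 1.**
> 1. Let $L_0$ contain the empty partial solution.
> 2. For $t=0,\dots,n-1$, extend each member of $L_t$ in all possible ways by one row from $\{0,\dots,N\}^k$ per scenario. Among the results that are partial solutions, keep one for each state. These form $L_{t+1}$.
> 3. If $L_n$ is empty, report infeasibility. Otherwise, return a member of $L_n$ whose smallest $F$ over all scenarios is largest. Its row sums are the pre-schedule.

The following theorem contains [10, Theorem 12].

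**Theorem 4.** *For constant $\varepsilon_{\max}$ and $|\mathcal B|$, Algorithm 1 solves the DRTD with integer data and arbitrary $u$ and $\nu$ in pseudo-polynomial time. The DRPbM with integer data and constant $|\mathcal B|$ is also solvable in pseudo-polynomial time if a vertex numbering of constant directed bandwidth is given.*

**Proof.** In a partial solution the stock is nonnegative, so each scenario has at most $N$ first doses in total. Hence all row entries, $r$ and all $q_d$ lie in $\{0,\dots,N\}$, and $|F|\le CN$.

We show by induction that $L_t$ represents every state of a partial solution of length $t$. This is clear for $t=0$. Let $P$ have length $t+1$, and let $Q\in L_t$ have the same state as the first $t$ rows of $P$. Append the last rows of $P$ to $Q$. These rows have equal sums, and by Section 4.1 they produce the same $y_{t+1}$ and the same vector (3) as in $P$, in every scenario. The result is therefore a partial solution with the state of $P$, and Step 2 examines it. This completes the induction. The objective value of a solution can be read from its state, so Step 3 is correct.

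Each $L_t$ has at most $\big((N+1)^{k+1}(2CN+1)\big)^K$ members, and each member has at most $(N+1)^{kK}$ extensions. In total, at most
$$n\,(N+1)^{(2k+1)K}(2CN+1)^K$$
extensions are examined, each in polynomial time. This is pseudo-polynomial for constant $k$ and $K$.

The only property of $A$ that we used is $1\le j-i\le k$ for all $(i,j)\in A$. For the DRPbM, we therefore identify $V$ with $T$ by the given numbering, keep its arc set, and set $u=0$ and $\nu_t=N$. At vertices without incoming arcs, we omit the requirement of equal row sums. The same proof then applies. □

## 5. Conclusion

Theorems 2–4 reprove the complexity classification of [10] and lower the directed bandwidth needed for strong NP-hardness from 8 to 3. The hardness does not require any interaction between different parts of the graph. Independent binary choices are enough, because the minimum over the scenarios couples them. For constantly many scenarios and a constant maximum gap, a bounded number of counters describes all that the past contributes to the future, which gives the pseudo-polynomial algorithm.

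Our hard instances have no storage, and their values may vary arbitrarily over time. It would be interesting to know whether an equally short reduction exists for unlimited storage and for the structured value functions used in the computational study of [10].
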